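\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\tri}[3]{\langle #1, #2 \,|\, #3 \rangle}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\qtop}{q_{\uparrow}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\an}{\mathrm{an}}

\title{Connectivity of the fibers of multiples of\\ semi-elementary and standard imsets}
\author{Claude}
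\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kashimura, Sei, Takemura and Tanaka proved that the representations of one
semi-elementary imset as a sum of elementary imsets are connected by two-by-two
basic relations. We prove this for every positive integer multiple of a
semi-elementary imset. More generally, we prove it for every multiple $ku_G$ of the
standard imset of a directed acyclic graph or a simple maximal ancestral graph $G$,
even after adding fewer than $k$ elementary imsets from the model of $G$.
The result does not reduce to the case $k=1$ by splitting, because a representation
of $ku_G$ need not contain a representation of any smaller positive multiple.
The proof rests on a linear criterion which gives, for each $G$, a semigroup of
imsets with connected fibers.
\end{abstract}

\section{Introduction}

Studen\'y's imsets \cite{stu2005} encode conditional independence statements as
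integer vectors, so that linear identities among the vectors give rules of inference.
Some of these identities can be carried out step by step with the semi-graphoid
axiom, and some cannot. We exhibit a large class of imsets for which any two
expansions into elementary imsets are joined by such steps.

Fix a finite set $N$ of variables. Unions are denoted by juxtaposition, and
$\delta_S$ is the function on subsets of $N$ which is $1$ at $S$ and $0$ elsewhere.
For disjoint $A,B,C\subseteq N$, the statement $A\indep B\,|\,C$ is encoded by the
{\em semi-elementary imset}
\[
u_{\tri ABC}=\delta_{ABC}+\delta_C-\delta_{AC}-\delta_{BC}.
\]
It is {\em elementary} if $|A|=|B|=1$, and $\cE(N)$ is the set of elementary imsets.
The semi-graphoid axiom corresponds to the identity
\begin{equation}
\label{eq:chain}
u_{\tri{A}{BB'}{C}}=u_{\tri ABC}+u_{\tri{A}{B'}{BC}}.
\end{equation}
Expanding $u_{\tri{a}{bc}{\Gamma}}$ in both orders gives the
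{\em two-by-two basic relation}
\begin{equation}
\label{eq:move}
u_{\tri ab\Gamma}+u_{\tri{a}{c}{b\Gamma}}=u_{\tri ac\Gamma}+u_{\tri{a}{b}{c\Gamma}}.
\end{equation}

A {\em representation} of an imset $w$ is a multiset of elementary imsets with sum
$w$, and the {\em fiber} $\cF(w)$ is the set of these representations.
A {\em move} replaces one side of a relation \eqref{eq:move} by the other.
The fiber is {\em connected} if any two of its elements are joined by a sequence of
moves. Kashimura, Sei, Takemura and Tanaka \cite{kstt2011} proved that
$\cF(u_{\tri ABC})$ is connected.

Let $G$ be a directed acyclic graph (DAG) on $N$. Write $\pa(i)$ for the set of
parents of $i$, and put $\fa(i)=\{i\}\cup\pa(i)$. The {\em standard imset} of $G$
(\cite{stu2005}) is
\begin{equation}
\label{eq:standard}
u_G=\delta_N-\delta_\emptyset-\sum_{i\in N}\bigl(\delta_{\fa(i)}-\delta_{\pa(i)}\bigr).
\end{equation}
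Let $\cE_G$ be the set of $u_{\tri ab\Gamma}\in\cE(N)$ such that $\Gamma$
d-separates $a$ and $b$ in $G$. We prove the following theorem.

\begin{theorem}
\label{thm:main}
Let $G$ be a DAG on $N$ and let $k\ge1$ be an integer. Then $\cF(ku_G)$ is connected.
More generally, $\cF(ku_G+v)$ is connected whenever $v$ is a sum of fewer than $k$
members of $\cE_G$, repetitions being allowed.
\end{theorem}

Every $u_{\tri ABC}$ is a standard imset: list the variables in the order $C$, $A$,
$B$, $N\setminus ABC$, and draw all forward arrows except those from $A$ to $B$.
So the theorem of \cite{kstt2011} is the case $k=1$ for these particular graphs.
Theorem \ref{thm:main} also holds for the simple maximal ancestral graphs of
Hu and Evans \cite{hu-evans}; see Proposition \ref{prop:mag}.
For decomposable graphs we can treat sums of different imsets as well.

\begin{theorem}
\label{thm:sums}
Let $G,H_1,\dots,H_k$ be decomposable graphs on $N$ such that every $H_r$ contains
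$G$. Then the fiber of $\sum_{r=1}^k(u_G-u_{H_r})$ is connected. In particular,
if $A,B,C$ are disjoint, $A_r\subseteq A$ and $B_r\subseteq B$, then the fiber of
$\sum_{r=1}^k u_{\tri{A_r}{B_r}{C}}$ is connected.
\end{theorem}

These are results on connectivity by a small part of a Markov basis
(\cite{diaconis-sturmfels}). The relations \eqref{eq:move} generate all linear
relations among elementary imsets (\cite{hmssw,kstt2012}), but they are far from
connecting all fibers. Hemmecke et al.\ \cite{hmssw} found that cubic and quartic
relations are needed for $|N|=4$, and more than a million relations for $|N|=5$.
Small relations are studied further in \cite{kstt2012,alkeswani}. For contingency
tables, linear conditions on the margins which ensure connectivity by quadratic moves
are studied by Kahle, Rauh and Sullivant \cite{krs}.

The closest earlier result that we know is the theorem of \cite{kstt2011}. Its proof
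places the terms of a representation in an $|A|\times|B|$ array, one in each cell,
and removes the ``rifts'' between adjacent cells. For $ku_{\tri ABC}$ each cell holds
$k$ terms, and in general these cannot be sorted into $k$ representations of
$u_{\tri ABC}$ (Proposition \ref{prop:indec}). We use instead an induction on the
number of terms, whose hypothesis is a system of linear inequalities.

Section \ref{sec:prelim} fixes notation and recalls facts on d-separation.
Section \ref{sec:main} presents the criterion behind both theorems, some
consequences, and an outline of the argument. Section \ref{sec:examples} gives
examples which delimit the results. The remaining proofs are in Section
\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelim}

We regard a multiset of elementary imsets as a vector $\theta\in\NN^{\cE(N)}$.
Its {\em terms} are the $u$ with $\theta_u>0$. We put $|\theta|=\sum_u\theta_u$ and
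$\cU\theta=\sum_u\theta_uu$, and we write $e_u$ for the unit vector at $u$.
The notation $\theta\sim\theta'$ means that $\theta$ and $\theta'$ are joined by a
sequence of moves, possibly empty. This implies $\cU\theta=\cU\theta'$,
$|\theta|=|\theta'|$, and $\theta+\eta\sim\theta'+\eta$ for every
$\eta\in\NN^{\cE(N)}$. As in \cite{kstt2011}, we write
$\qtop(u_{\tri ab\Gamma})=ab\Gamma$, and we call this set the {\em top} of
$u_{\tri ab\Gamma}$.

For set functions put $\ip fw=\sum_{S\subseteq N}f(S)w(S)$ and
$\hat w(S)=\sum_{T\supseteq S}w(T)$. The map $w\mapsto\hat w$ is injective by
M\"obius inversion. It is the transform underlying characteristic imsets
(\cite{hls}). Directly from the definition,
\begin{equation}
\label{eq:hat}
\hat u_{\tri ABC}(S)=
\begin{cases}
1&\text{if $S\subseteq ABC$ and $S$ meets both $A$ and $B$},\\
0&\text{otherwise}.
\end{cases}
\end{equation}

A decomposable (chordal) graph $H$ has a numbering in which the earlier neighbors of
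each vertex form a complete set. Directing all edges forward gives a DAG, and $u_H$
is its standard imset. By \eqref{eq:standard},
\begin{equation}
\label{eq:hat-chordal}
\hat u_H(S)=0\ \text{ if $S$ is complete in $H$},\qquad
\hat u_H(S)=1\ \text{ otherwise}.
\end{equation}
In particular $u_H$ does not depend on the numbering.

To cover ancestral graphs we allow hidden vertices. Thus $G$ denotes a DAG on a
finite set $V\supseteq N$, and $\cE_G$ still consists of elementary imsets over $N$.
In Theorems \ref{thm:main} and \ref{thm:sums} we have $V=N$.
For $T\subseteq N$ let $\an(T)$ consist of $T$ and all its ancestors. Let $M(T)$ be
the undirected graph on $\an(T)$ in which two vertices are adjacent if one is a parent
of the other or if they have a common child in $\an(T)$. If $S\subseteq T$, then
$M(S)$ is a subgraph of $M(T)$, and the two coincide if $T\subseteq\an(S)$.

For distinct $a,b\in T$ we abbreviate
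\[
u^T_{ab}=u^T_{ba}=u_{\tri{a}{b}{T\setminus ab}}.
\]
We say that $a$ and $b$ are {\em linked in $T$} if $M(T)$ contains a walk from $a$ to
$b$ with no inner vertex in $T$. The moralization criterion for d-separation
(\cite[Section 3.2.2]{lauritzen}) says that
\[
u^T_{ab}\in\cE_G\quad\Longleftrightarrow\quad\text{$a$ and $b$ are not linked in $T$}.
\]

The following two lemmas collect standard facts. Part (i) of the second one is an
instance of the intersection property.

\begin{lemma}
\label{lem:face}
If $w$ is a sum of members of $\cE_G$, then all terms of all representations of $w$
belong to $\cE_G$.
\end{lemma}

\begin{proof}
There is a distribution of finite-valued variables indexed by $V$ whose conditional
independences are exactly the d-separations of $G$ (\cite{meek}). For $S\subseteq N$
let $m(S)$ be minus the entropy of the variables in $S$. For $u\in\cE(N)$ the number
$\ip mu$ is a conditional mutual information. It is non-negative, and it is zero
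exactly when $u\in\cE_G$. Since $\ip mw=0$, the claim follows.
\end{proof}

\begin{lemma}
\label{lem:dsep}
Let $T\subseteq N$. In {\rm(i)} and {\rm(ii)} let $a,b,c\in T$ be distinct, and in
{\rm(iii)} and {\rm(iv)} let $V=N$.
\begin{enumerate}
\item[\rm(i)] If $u^T_{ab}\in\cE_G$ and $u^T_{ac}\in\cE_G$, then
$u^{T\setminus b}_{ac}\in\cE_G$.
\item[\rm(ii)] If $u^T_{ab}\in\cE_G$ and $c\notin\an(T\setminus c)$, then
$u^T_{ac}\in\cE_G$ or $u^T_{bc}\in\cE_G$.
\item[\rm(iii)] If $\fa(c)\subseteq T$ and $c\notin\an(T\setminus c)$, then
$u^T_{ac}\in\cE_G$ for all $a\in T\setminus\fa(c)$.
\item[\rm(iv)] If $c\in T\subseteq\fa(c)$, then no member of $\cE_G$ has top $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A walk linking $a$ and $c$ in $T\setminus b$ is also a walk in $M(T)$. If it
avoids $b$, it links $a$ and $c$ in $T$. Otherwise its part up to the first visit to
$b$ links $a$ and $b$ in $T$.

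(ii), (iii) Since $c\notin\an(T\setminus c)$ and $G$ is acyclic, $c$ has no child in
$\an(T)$. So its neighbors in $M(T)$ are its parents, which gives (iii). These
neighbors are pairwise adjacent. Hence, if $c$ is linked in $T$ to both $a$ and $b$,
we can join the two walks and omit $c$, and the result links $a$ and $b$ in $T$.
This gives (ii).

(iv) The set $T$ is complete in $M(T)$.
\end{proof}

\section{Main results}
\label{sec:main}

For $\cD\subseteq\cE_G$ define a set function $f_\cD$ by
\[
f_\cD(S)=
\begin{cases}
1&\text{if $S\supseteq\qtop(u)$ for some $u\in\cD$},\\
0&\text{otherwise}.
\end{cases}
\]
It is non-decreasing and vanishes when $|S|\le1$. Particular indicators of upward
closed families are used in \cite{stu2005,kstt2011} to count the terms of a
representation. We use the functions $f_\cD$ all together, to show that a prescribed
term can be produced by moves. The next proposition is the key step, and it is proved
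in Section \ref{sec:proofs}.

\begin{proposition}
\label{prop:key}
Let all terms of $\theta$ belong to $\cE_G$, and let $\cD\subseteq\cE_G$.
Suppose that
\begin{equation}
\label{eq:hyp}
\ip{f_{\cD'}}{\cU\theta}\ge1\qquad\text{whenever }\cD\subseteq\cD'\subseteq\cE_G.
\end{equation}
Then some $\theta'\sim\theta$ has a term in $\cD$.
\end{proposition}

Condition \eqref{eq:hyp} depends only on the imset $\cU\theta$. It therefore applies
to all elements of a fiber at once, and we can use it repeatedly along a sequence of
the following kind.

\begin{definition}
A sequence $u_1,\dots,u_d$ of members of $\cE_G$ is {\em admissible} if
\begin{equation}
\label{eq:adm}
\ip{f_\cD}{u_1+\dots+u_j}\ge f_\cD(\qtop(u_j))
\qquad\text{for all }1\le j\le d\text{ and all }\cD\subseteq\cE_G.
\end{equation}
Let $\cS_G$ be the set of sums of admissible sequences, including the empty sum.
\end{definition}

\begin{theorem}
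\label{thm:semigroup}
The set $\cS_G$ is closed under addition, and $\cF(w)$ is connected for every
$w\in\cS_G$.
\end{theorem}

\begin{proof}
By \eqref{eq:adm}, $\ip{f_\cD}{w}\ge0$ for all $w\in\cS_G$ and $\cD\subseteq\cE_G$.
So the concatenation of two admissible sequences is admissible.

Let $u_1,\dots,u_d$ be admissible with sum $w$, and let $\theta\in\cF(w)$. We show
that $\theta\sim e_{u_1}+\dots+e_{u_d}$ by induction on $d$. If $d=0$, then
$\theta=0$ by \eqref{eq:hat}. Let $d\ge1$. The terms of $\theta$ are in $\cE_G$ by
Lemma \ref{lem:face}, and \eqref{eq:adm} for $j=d$ gives \eqref{eq:hyp} for
$\cD=\{u_d\}$. By Proposition \ref{prop:key}, $\theta\sim\eta+e_{u_d}$ for some
$\eta\in\cF(u_1+\dots+u_{d-1})$. Now apply the induction hypothesis to $\eta$.
\end{proof}

We next construct admissible sequences. Number the variables as $N=\{1,\dots,n\}$
and put $[i]=\{1,\dots,i\}$. For each $i$ list the elements of $[i-1]$ in some order
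$m_{i,1},\dots,m_{i,i-1}$, and put $X_{i,t}=\{m_{i,1},\dots,m_{i,t}\}$. We call
\[
u(i,t)=u_{\tri{i}{m_{i,t}}{X_{i,t-1}}},\qquad 1\le t<i\le n,
\]
taken in lexicographic order of $(i,t)$, a {\em full sequence}. We say that
$u_{\tri ab\Gamma}$ is {\em inert} if no $u\in\cE_G$ satisfies
$ab\subseteq\qtop(u)\subseteq ab\Gamma$. Members of $\cE_G$ are not inert.

\begin{proposition}
\label{prop:full}
Suppose that each term of a full sequence is inert or belongs to $\cE_G$. Then the
terms in $\cE_G$ form an admissible sequence, and their sum $w$ satisfies
$\ip{f_\cD}{w}\ge f_\cD(N)$ for all $\cD\subseteq\cE_G$.
\end{proposition}

\begin{proof}
Let $f=f_\cD$. By \eqref{eq:chain}, the sum of the full sequence up to $u(i,t)$ is
\[
\sum_{l<i}u_{\tri{l}{[l-1]}{\emptyset}}+u_{\tri{i}{X_{i,t}}{\emptyset}}.
\]
Its inner product with $f$ is
\begin{equation}
\label{eq:partial}
f([i-1])-f(X_{i,t})+f(iX_{i,t})\ \ge\ f(iX_{i,t})=f(\qtop(u(i,t))).
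\end{equation}
For the last term of the full sequence the right-hand side is $f(N)$.
If $u_{\tri ab\Gamma}$ is inert, then $f(ab\Gamma)=\max\{f(a\Gamma),f(b\Gamma)\}$,
and so
\[
\ip{f}{u_{\tri ab\Gamma}}=f(\Gamma)-\min\{f(a\Gamma),f(b\Gamma)\}\le0.
\]
Hence the lower bounds \eqref{eq:partial} remain valid when the inert terms are
omitted from the sums.
\end{proof}

\begin{proposition}
\label{prop:dag}
If $G$ is a DAG on $N$, then $u_G\in\cS_G$ and $\ip{f_\cD}{u_G}\ge f_\cD(N)$ for all
$\cD\subseteq\cE_G$.
\end{proposition}

\begin{proof}
Number $N$ in a topological order, and let the list of $[i-1]$ begin with $\pa(i)$.
If $m_{i,t}\in\pa(i)$, then $u(i,t)$ is inert by Lemma \ref{lem:dsep}(iv). Otherwise
$u(i,t)\in\cE_G$ by Lemma \ref{lem:dsep}(iii). The terms of the second kind add up to
$\sum_iu_{\tri{i}{[i-1]\setminus\pa(i)}{\pa(i)}}=u_G$. Apply Proposition
\ref{prop:full}.
\end{proof}

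Proposition \ref{prop:full} also applies to some models with hidden variables. The
definitions and the proof for the following statement are in Section
\ref{sec:proofs}.

\begin{proposition}
\label{prop:mag}
Theorem \ref{thm:main} remains true for simple maximal ancestral graphs, with the
standard imset of \cite{hu-evans} and with m-separation in place of d-separation.
\end{proposition}

We record two consequences. The first gives a full-dimensional subcone of the cone
generated by $\cE(N)$ on which the two-by-two relations suffice.

\begin{corollary}
Let $w$ be a sum of elementary imsets such that $w(S)\ge0$ whenever $|S|\ge2$. Then
$\cF(w)$ is connected.
\end{corollary}

\begin{proof}
Let $G$ have no edges, so that $\cE_G=\cE(N)$ and every full sequence is admissible.
For $|S|\ge2$ put $w_S=\delta_S-\sum_{i\in S}\delta_i+(|S|-1)\delta_\emptyset$. If the
elements of $S$ are numbered first, then $w_S$ is the sum of an initial part of a
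full sequence. Hence $w_S\in\cS_G$. The imset $z=w-\sum_{|S|\ge2}w(S)w_S$ vanishes on
sets with at least two elements, and $\hat z$ vanishes on the other sets by
\eqref{eq:hat}. So $z=0$, and Theorem \ref{thm:semigroup} applies.
\end{proof}

The second says that an expansion of $u_G$ with arbitrary non-negative weights can
always be replaced by a semi-graphoid derivation.

\begin{corollary}
Let $G$ be a DAG on $N$, and let $u_G=\sum_{u\in\cE(N)}\lambda_uu$ with real
$\lambda_u\ge0$. Then every statement in $\cE_G$ follows by the semi-graphoid axiom
from the statements with $\lambda_u>0$.
\end{corollary}

\begin{proof}
The non-negative solutions whose support lies in that of $\lambda$ form a non-empty
rational polyhedron. So for some $k\ge1$ there is $\theta\in\cF(ku_G)$ all of whose
terms have $\lambda_u>0$. By Lemma \ref{lem:face} and Propositions \ref{prop:key} and
\ref{prop:dag}, each member of $\cE_G$ is a term of some $\theta'\sim\theta$. Each
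move is an application of the semi-graphoid axiom.
\end{proof}

We close this section with the idea of the proof of Proposition \ref{prop:key}.
A move which changes a term $s=u^T_{ab}$ into another term with top $T$ needs a
partner $u$ with top $T\setminus a$ or $T\setminus b$. We set $s$ aside and try to
produce $u$ from the remaining terms. For instance, suppose that we want the term
$u_{\tri{a_1}{b_1}{a_2b_2}}$ and start from
\[
u_{\tri{a_1}{b_1}{\emptyset}}+u_{\tri{a_2}{b_1}{a_1}}
+u_{\tri{a_2}{b_2}{b_1}}+u_{\tri{a_1}{b_2}{a_2b_1}}.
\]
Let $s$ be the last term. The required partner is $u=u_{\tri{a_1}{b_1}{a_2}}$, and a
move on the first two terms produces it. A move on $u$ and $s$ then gives the desired
term. In general, once $u$ has been added to $\cD$, all functions occurring in
\eqref{eq:hyp} have non-positive inner product with $s$. So \eqref{eq:hyp} survives
the removal of $s$, and induction supplies the partner. A graphical argument then
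shows that such partners are enough to reach $\cD$.

\section{Some examples and counter-examples}
\label{sec:examples}

We use the cyclic relation
\begin{equation}
\label{eq:cycle}
\sum_{i=1}^ku_{\tri{a}{b_{i+1}}{b_i\Gamma}}=\sum_{i=1}^ku_{\tri{a}{b_i}{b_{i+1}\Gamma}},
\end{equation}
with indices modulo $k$, which goes back to Studen\'y \cite{stu1992}. It holds because
the difference of the two sides telescopes. Our first example shows that, already for
semi-elementary imsets, arbitrarily large multiples have representations which do not
come from smaller multiples.

\begin{proposition}
\label{prop:indec}
Let $k\ge3$, $A=a_1a_2$ and $B=b_1\cdots b_k$. There is a representation of
$ku_{\tri AB\emptyset}$ which contains no representation of $ju_{\tri AB\emptyset}$
for any $0<j<k$.
\end{proposition}

\begin{proof}
Put $W_{i,t}=b_ib_{i+1}\cdots b_{i+t-1}$, with indices modulo $k$ and
$W_{i,0}=\emptyset$. For each $i$ we have
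$u_{\tri AB\emptyset}=\sum_{t=0}^{k-1}u_{\tri{A}{b_{i+t}}{W_{i,t}}}$. Split $A$ with
$a_1$ first when $t=1$, and with $a_2$ first otherwise. Sum over $i$, and use
\eqref{eq:cycle} with $a=a_2$ and $\Gamma=a_1$. This gives the representation
\begin{align*}
ku_{\tri AB\emptyset}
={}&\sum_{i=1}^k\Bigl(u_{\tri{a_1}{b_{i+1}}{b_i}}+u_{\tri{a_2}{b_i}{a_1b_{i+1}}}\Bigr)\\
&+\sum_{i=1}^k\sum_{t\ne1}\Bigl(u_{\tri{a_2}{b_{i+t}}{W_{i,t}}}
+u_{\tri{a_1}{b_{i+t}}{a_2W_{i,t}}}\Bigr).
\end{align*}
Suppose that a sub-multiset has sum $ju_{\tri AB\emptyset}$. Let
$\alpha_i,\beta_i\in\{0,1\}$ be the multiplicities in it of the two terms with index
$i$ in the first line. Both $u_{\tri AB\emptyset}$ and the terms in the second line
vanish on all $S$ with $S\cap A=a_1$. Evaluation at $a_1b_ib_{i+1}$ gives
$\alpha_i=\beta_i$, and evaluation at $a_1b_{i+1}$ gives $\beta_i=\alpha_{i+1}$. So
the $\alpha_i$ are all equal. The inner product with the indicator of
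$\{S\subseteq B:|S|\ge2\}$ gives $j=\sum_i\alpha_i$. Hence $j=0$ or $j=k$.
\end{proof}

We now turn to the hypotheses of the theorems. Observe that a move needs two terms
whose conditioning sets differ in size by exactly one.

The summands of $v$ in Theorem \ref{thm:main} cannot be arbitrary, however large $k$
is. Indeed, no move applies to
\[
ku_{\tri{a}{b_2}{b_1}}+u_{\tri{a}{b_3}{b_2}}+u_{\tri{a}{b_1}{b_3}},
\]
while the cyclic relation of length three gives a second representation. The same
example shows that the conditioning set $C$ in Theorem \ref{thm:sums} cannot vary
freely with $r$.

Nor can $2u_G$ be replaced by a sum of two arbitrary standard imsets. Let $G_1$ have
the arrows $1\to4\leftarrow2$ and $1\to3\leftarrow4$, and let $G_2$ have the arrows
$3\to2\leftarrow4$ and $3\to1\leftarrow2$. By the quartic relation in
\cite[Section 2]{hmssw},
\begin{align*}
u_{G_1}+u_{G_2}
&=u_{\tri12\emptyset}+u_{\tri{2}{3}{14}}+u_{\tri34\emptyset}+u_{\tri{1}{4}{23}}\\
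&=u_{\tri14\emptyset}+u_{\tri23\emptyset}+u_{\tri{1}{2}{34}}+u_{\tri{3}{4}{12}},
\end{align*}
and no move applies to either representation.

Finally, the number of summands of $v$ allowed in Theorem \ref{thm:main} has the best
possible order in $k$. We do not determine the best constant.

\begin{proposition}
Let $G$ be the graph on five vertices with no edges. There is a sum $v_0$ of members
of $\cE_G$ such that $\cF(ku_G+kv_0)$ is disconnected for every $k\ge1$.
\end{proposition}

\begin{proof}
Here $\cE_G=\cE(N)$. A subset of $\cE(N)$ is a semi-graphoid if, whenever it contains
both terms on one side of \eqref{eq:move}, it contains both terms on the other side.
The elementary imsets on a face of the cone generated by $\cE(N)$ form a
semi-graphoid. By \cite[Theorem 3.1]{hmssw}, for $|N|=5$ there is a maximal proper
semi-graphoid $\cM$ which does not arise from a face in this way. By maximality $\cM$
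lies in no proper face, so $w=\sum_{u\in\cM}u$ is in the relative interior of the
cone. Hence $w-\varepsilon u_G$ is a non-negative rational combination of elementary
imsets for some rational $\varepsilon>0$. Clearing denominators, we get
$cw=u_G+v_0$, where $c$ is a positive integer and $v_0$ is a sum of elementary imsets.

Thus $ku_G+kv_0$ has a representation with all terms in $\cM$, and moves preserve
this property. On the other hand, every elementary imset occurs in some full
sequence, and every full sequence has sum $u_G$. So there is also a representation
with a term outside $\cM$.
\end{proof}

\section{Proofs}
\label{sec:proofs}

We begin with the graphical part of the proof of Proposition \ref{prop:key}.

\begin{lemma}
\label{lem:closure}
Let $\Sigma\subseteq\cE_G$ satisfy the following two conditions.
\begin{enumerate}
\item[\rm(a)] If $u^T_{ab}\in\Sigma$, $u\in\cE_G$ and
$\qtop(u)\subseteq T\setminus b$, then $u\in\Sigma$.
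\item[\rm(b)] If $u^T_{ab}\in\Sigma$ and $u^T_{ac}\in\cE_G$, then
$u^T_{ac}\in\Sigma$.
\end{enumerate}
If $s\in\Sigma$, $u\in\cE_G$ and $\qtop(u)\subseteq\qtop(s)$, then $u\in\Sigma$.
\end{lemma}

\begin{proof}
Fix a topological order of $G$, and put $T=\qtop(s)$. Let $L$ be the graph on $T$
whose edges are the pairs $ab$ with $u^T_{ab}\in\cE_G$. One of its edges corresponds
to $s$. Lemma \ref{lem:dsep}(ii) gives the following.
\begin{quote}
$(*)$ If $c\in T$ and $c\notin\an(T\setminus c)$, then every edge of $L$ contains $c$
or meets an edge containing $c$.
\end{quote}
The last vertex of $T$ is such a $c$. So all edges of $L$ lie in one connected
component. Starting from $s$ and applying (b) repeatedly, we get
$u^T_{ab}\in\Sigma$ for every edge $ab$ of $L$. This settles the case $\qtop(u)=T$.

Now let $u=u^S_{xy}$ with $S\subsetneq T$. By (a) it is enough to find
$c\in T\setminus S$ which lies on an edge of $L$.

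Suppose that $T\not\subseteq\an(S)$, and let $c$ be the last vertex of
$T\setminus\an(S)$. A proper descendant of $c$ in $T$ would be a later vertex of
$T\setminus\an(S)$. Hence $c\notin\an(T\setminus c)$, and $c$ lies on an edge of $L$
by $(*)$.

Suppose that $T\subseteq\an(S)$, so that $M(T)=M(S)$, and take any
$c\in T\setminus S$. If $c$ were linked in $T$ to both $x$ and $y$, the two walks
together would link $x$ and $y$ in $S$. This contradicts $u\in\cE_G$. Hence $cx$ or
$cy$ is an edge of $L$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:key}]
We use induction on $|\theta|$, for all $\cD$ simultaneously. If $\theta=0$, then
\eqref{eq:hyp} fails and there is nothing to prove. Let $|\theta|\ge1$, and let
$\Sigma$ be the set of all terms of all $\theta'\sim\theta$. By Lemma \ref{lem:face},
$\Sigma\subseteq\cE_G$. Assume, for a contradiction, that
$\Sigma\cap\cD=\emptyset$.

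We claim that if $s=u^T_{ab}\in\Sigma$, $u\in\cE_G$ and
$\qtop(u)\subseteq T\setminus b$, then
\begin{equation}
\label{eq:both}
\theta\sim e_s+e_u+\zeta\qquad\text{for some }\zeta\in\NN^{\cE(N)}.
\end{equation}
To see this, write $\theta\sim e_s+\eta$. Then $|\eta|=|\theta|-1$, and the terms of
$\eta$ are in $\cE_G$. Let $\cD\cup\{u\}\subseteq\cD'\subseteq\cE_G$ and
$f=f_{\cD'}$. Since $u\in\cD'$, we have $f(T)=f(T\setminus b)=1$. Therefore
\[
\ip fs=f(T\setminus ab)-f(T\setminus a)\le0,
\qquad
\ip{f}{\cU\eta}=\ip{f}{\cU\theta}-\ip fs\ge1.
\]
So the induction hypothesis applies to $\eta$ and $\cD\cup\{u\}$, and some
$\eta'\sim\eta$ has a term in $\cD\cup\{u\}$. As $\theta\sim e_s+\eta'$, this term
lies in $\Sigma$ and hence not in $\cD$. It is therefore $u$, which proves
\eqref{eq:both}.

By \eqref{eq:both}, $\Sigma$ satisfies condition (a) of Lemma \ref{lem:closure}.
For (b), let $s=u^T_{ab}\in\Sigma$ and $u^T_{ac}\in\cE_G$ with $c\ne b$. By Lemma
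\ref{lem:dsep}(i), $u=u^{T\setminus b}_{ac}$ belongs to $\cE_G$, so \eqref{eq:both}
holds for $s$ and $u$. These two terms form the right-hand side of \eqref{eq:move}
with $\Gamma=T\setminus abc$. One move therefore produces
$u_{\tri{a}{c}{b\Gamma}}=u^T_{ac}$, and (b) holds.

Finally take $\cD'=\cD$ in \eqref{eq:hyp}. Some term $s$ of $\theta$ has
$\ip{f_\cD}{s}>0$. Since $s$ is supported on subsets of its top, we have
$f_\cD(\qtop(s))=1$. That is, $\qtop(u)\subseteq\qtop(s)$ for some $u\in\cD$. Lemma
\ref{lem:closure} gives $u\in\Sigma$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sums}]
Regard $G$ as a DAG as in Section \ref{sec:prelim}. By Theorem \ref{thm:semigroup} it
suffices to show that $u_G-u_H\in\cS_G$ for every decomposable $H$ containing $G$.
There are decomposable graphs $G=J_0\subset J_1\subset\dots\subset J_d=H$, each
obtained from the preceding one by adding one edge (\cite[Lemma 2.21]{lauritzen}).
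Put $u_j=u_{J_{j-1}}-u_{J_j}$.

Let $ab$ be the edge added in step $j$, and let $\Gamma$ be the set of common
neighbors of $a$ and $b$ in $J_{j-1}$. This set is complete, because $J_{j-1}$ has no
chordless cycle of length four. So the sets which are complete in $J_j$ but not in
$J_{j-1}$ are exactly those between $ab$ and $ab\Gamma$. By \eqref{eq:hat} and
\eqref{eq:hat-chordal}, $u_j=u_{\tri ab\Gamma}$. In particular $\qtop(u_j)$ is
complete in $J_j$. We have $u_G=u_1+\dots+u_d+u_H$, where $u_H$ is a sum of
elementary imsets and $u_G$ is a sum of members of $\cE_G$ by Proposition
\ref{prop:dag}. Lemma \ref{lem:face} gives $u_j\in\cE_G$.

It remains to check \eqref{eq:adm}. Let $f=f_\cD$ with $\cD\subseteq\cE_G$. By Lemma
\ref{lem:dsep}(iv), $f(\fa(i))=f(\pa(i))$ for each vertex $i$ of $G$. Number and
direct $J_j$ as in Section \ref{sec:prelim}, and denote the resulting sets by
$\pa'(i)$ and $\fa'(i)$. By \eqref{eq:standard},
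\[
\ip{f}{u_1+\dots+u_j}=\ip{f}{u_G-u_{J_j}}
=\sum_{i\in N}\bigl(f(\fa'(i))-f(\pa'(i))\bigr).
\]
All summands are non-negative. Suppose that $f(\qtop(u_j))=1$. Among the complete
sets $Q$ of $J_j$ with $f(Q)=1$, choose one whose last vertex $i$ is as early as
possible. Then $Q\subseteq\fa'(i)$, so $f(\fa'(i))=1$. The set $\pa'(i)$ is complete
and precedes $i$, so $f(\pa'(i))=0$. Hence the sum is at least $1$, and the sequence
is admissible.

For the last assertion of the theorem, let the edges of $G$ be the pairs inside $AC$
or inside $BC$. Let $H_r$ be obtained by adding all edges between $A_r$ and $B_r$.
These graphs are decomposable, and $u_G-u_{H_r}=u_{\tri{A_r}{B_r}{C}}$ by
\eqref{eq:hat} and \eqref{eq:hat-chordal}.
\end{proof}

We next prepare for Proposition \ref{prop:mag}. Let $\cG$ be a maximal ancestral
graph on $N$ with directed and bidirected edges. Replace each bidirected edge by a new
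common parent of its ends. This gives a DAG $G$ whose d-separations over $N$ are the
m-separations of $\cG$ (\cite{richardson-spirtes}).

The following definitions are from \cite{hu-evans}, and ancestors and parents in them
refer to $\cG$. A non-empty set $H$ is a {\em head} if none of its elements is an
ancestor of another, and $H$ lies in one bidirected component $D$ of the subgraph
induced on $\an(H)$. Its {\em tail} is $(D\setminus H)\cup\pa(D)$. A set is
{\em parametrizing} if it is the union of a head and a subset of its tail. The
standard imset $u_\cG$ is defined by $\hat u_\cG(S)=0$ if $S$ is empty or
parametrizing, and $\hat u_\cG(S)=1$ otherwise. The graph is {\em simple} if every
head has at most two elements. We use three facts on simple $\cG$ from
\cite[Section 3]{hu-evans}, with $N$ numbered in a topological order.
\begin{enumerate}
\item[(M1)] No member of $\cE_G$ has a parametrizing top.
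\item[(M2)] The two-element heads are the bidirected edges. Let
$j_1<\dots<j_r$ be the vertices before $i$ which form such a head with $i$, and let
$T_1,\dots,T_r$ be the tails. Then $\pa(i)\subseteq T_1\subseteq\dots\subseteq T_r$,
and $j_l$ is an ancestor of $j_{l+1}$ for $l<r$.
\item[(M3)] The imset $u_\cG$ is perfectly Markovian for $\cG$. In particular, all
terms of its representations belong to $\cE_G$.
\end{enumerate}

\begin{lemma}
\label{lem:mag}
If $\cG$ is simple, then $u_\cG\in\cS_G$ and $\ip{f_\cD}{u_\cG}\ge f_\cD(N)$ for all
$\cD\subseteq\cE_G$.
\end{lemma}

\begin{proof}
In (M2), the definition of a tail gives $T_l\subseteq[i-1]$ and $j_l\notin T_l$, and
also $j_l\in T_{l+1}$ for $l<r$. So we can list $[i-1]$ in such a way that $\pa(i)$
and all the sets $T_l$ and $j_lT_l$ are initial segments. Consider the resulting full
sequence. By \eqref{eq:hat}, each $S$ with $|S|\ge2$ has $\widehat{u(i,t)}(S)=1$ for
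exactly one pair $(i,t)$. Namely, $i=\max S$, and $m_{i,t}$ is the element of
$S\setminus i$ which is listed last.

Such a set $S$ is parametrizing exactly when $S\setminus i\subseteq\pa(i)$, or
$j_l\in S\setminus i\subseteq j_lT_l$ for some $l$. By the choice of the list, this
means that $m_{i,t}$ is adjacent to $i$ in $\cG$. By (M1), the terms $u(i,t)$ with
$m_{i,t}$ adjacent to $i$ are therefore inert. The sum of the other terms has the
same transform as $u_\cG$, so it equals $u_\cG$. These terms belong to $\cE_G$ by
(M3). Now apply Proposition \ref{prop:full}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main} and Proposition \ref{prop:mag}]
Let $w$ be the standard imset in question. By Proposition \ref{prop:dag} or Lemma
\ref{lem:mag}, $w\in\cS_G$ and $\ip{f_\cD}{w}\ge1$ for every non-empty
$\cD\subseteq\cE_G$. Write $v=v_1+\dots+v_d$ with $v_j\in\cE_G$ and $0\le d<k$. Take
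an admissible sequence with sum $kw$, which exists by Theorem \ref{thm:semigroup},
and append $v_1,\dots,v_d$.

We check \eqref{eq:adm} for the appended terms. It is trivial for $\cD=\emptyset$, so
let $\cD\ne\emptyset$ and $f=f_\cD$. For every elementary imset,
\[
\ip{f}{u_{\tri ab\Gamma}}
=\bigl(f(ab\Gamma)-f(a\Gamma)\bigr)-\bigl(f(b\Gamma)-f(\Gamma)\bigr)\ge-1.
\]
Hence
\[
\ip{f}{kw+v_1+\dots+v_j}\ge k-j\ge1\qquad(1\le j\le d).
\]
So the extended sequence is admissible, and $kw+v\in\cS_G$. Its fiber is connected by
Theorem \ref{thm:semigroup}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{alkeswani}
A.~Alkeswani.
Algebraic study of discrete imsetal models.
arXiv:2601.00432, 2026.

\bibitem{diaconis-sturmfels}
P.~Diaconis and B.~Sturmfels.
Algebraic algorithms for sampling from conditional distributions.
{\em Ann. Statist.}, 26:363--397, 1998.

\bibitem{hls}
R.~Hemmecke, S.~Lindner and M.~Studen\'y.
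Characteristic imsets for learning Bayesian network structure.
{\em Internat. J. Approx. Reason.}, 53:1336--1349, 2012.

\bibitem{hmssw}
R.~Hemmecke, J.~Morton, A.~Shiu, B.~Sturmfels and O.~Wienand.
Three counter-examples on semi-graphoids.
{\em Combin. Probab. Comput.}, 17:239--257, 2008. arXiv:math/0610451.

\bibitem{hu-evans}
Z.~Hu and R.~J.~Evans.
Towards standard imsets for maximal ancestral graphs.
{\em Bernoulli}, 30, 2024. arXiv:2208.10436.

\bibitem{krs}
T.~Kahle, J.~Rauh and S.~Sullivant.
Positive margins and primary decomposition.
{\em J. Commut. Algebra}, 6:173--208, 2014. arXiv:1201.2591.

\bibitem{kstt2011}
T.~Kashimura, T.~Sei, A.~Takemura and K.~Tanaka.
Properties of semi-elementary imsets as sums of elementary imsets.
{\em J. Algebr. Stat.}, 2:14--35, 2011. arXiv:1105.6027.

\bibitem{kstt2012}
T.~Kashimura, T.~Sei, A.~Takemura and K.~Tanaka.
Cones of elementary imsets and supermodular functions: a review and some new results.
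In {\em Harmony of Gr\"obner Bases and the Modern Industrial Society},
pages 117--152. World Scientific, 2012. arXiv:1109.2408.

\bibitem{lauritzen}
S.~L.~Lauritzen.
{\em Graphical Models}.
Oxford University Press, 1996.

\bibitem{meek}
C.~Meek.
Strong completeness and faithfulness in Bayesian networks.
In {\em Proceedings of the Eleventh Conference on Uncertainty in Artificial
Intelligence}, pages 411--418, 1995.

\bibitem{richardson-spirtes}
T.~Richardson and P.~Spirtes.
Ancestral graph Markov models.
{\em Ann. Statist.}, 30:962--1030, 2002.

\bibitem{stu1992}
M.~Studen\'y.
Conditional independence relations have no finite complete characterization.
In {\em Transactions of the 11th Prague Conference on Information Theory, Statistical
Decision Functions and Random Processes}, volume B, pages 377--396. Kluwer, 1992.

\bibitem{stu2005}
M.~Studen\'y.
{\em Probabilistic Conditional Independence Structures}.
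Springer, London, 2005.

\end{thebibliography}
\end{document}
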